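# A SHORT PROOF OF THE RATE OF CONVERGENCE OF A NONPARAMETRIC INSTRUMENTAL VARIABLES QUANTILE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horowitz and Lee used Tikhonov regularization to estimate a quantile regression function with an endogenous explanatory variable, and they derived a rate of convergence. We obtain that rate from one identity and two variance calculations. The argument requires a smooth density and distribution function, a kernel of matching order, a source condition, and a smallness condition on the nonlinearity. It gives a finite-sample bound on the mean-square error. We also show that the smoothness and eigenvalue assumptions printed by Horowitz and Lee are incompatible. Their rate theorem is therefore true in every case that it covers, but vacuously. Our derivation of the rate does not use this fact and applies to a nonempty class of distributions.

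JEL Codes: C13, C31

Key words: Instrumental variable, quantile regression, Tikhonov regularization, rate of convergence

## 1. Introduction

An instrumental variable makes it possible to estimate a quantile regression whose explanatory variable is endogenous. This paper studies the model

$$Y=g(X)+U,\qquad P(U\le 0\mid W=w)=q, \tag{1.1}$$

in which $X$ and the instrument $W$ are scalars, $q\in(0,1)$ is known, and $g$ is an unknown function. An iid sample $\{Y_i,X_i,W_i: i=1,\dots,n\}$ is observed. The main result of Horowitz and Lee (2006, 2007), hereafter HL, is their Theorem 2. It states that a Tikhonov estimator $\hat g$ satisfies

$$\lim_{D\to\infty}\limsup_{n\to\infty}\sup_{H\in\mathcal H}P_H\left[\|\hat g-g\|^2>Dn^{-(2\beta-1)/(2\beta+\alpha)}\right]=0, \tag{1.2}$$

where $\mathcal H$ is a class of distributions, $\alpha$ measures ill-posedness, and $\beta$ measures the regularity of $g$. All references to HL's assumptions and equations are to the 2006 version.

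Other estimators for this model are studied by Chen and Pouzo (2012), Gagliardini and Scaillet (2012), Dunker, Florens, Hohage, Johannes, and Mammen (2014), and Dunker (2015). The last of these obtains mean-square rates for a Gauss-Newton method by using concentration inequalities. HL's estimator is a nonlinear counterpart of the one in Hall and Horowitz (2005).

HL's proof adapts Engl, Hanke, and Neubauer (1996, Theorem 10.7). It bounds the error by eight terms, regroups them through four further relations, and then establishes eight rates. Two steps remove most of this work.

First, we write the objective function as a Lagrangian plus a square, and we never expand the square. The Lagrangian is trapped between two quadratics, so a single estimate serves both for $\hat g$ and for the function with which $\hat g$ is compared. No cross terms or resolvent identities arise.

Second, the estimated operator must be controlled at the random argument $\hat g$. We need only its inner product with one fixed function. Taking that inner product first integrates out the instrument. A one-dimensional Sobolev inequality then reduces the required uniform bound to a variance calculation.

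The first step has clear precedents. The smallness condition and the completion of the square come from Engl, Kunisch, and Neubauer (1989), and comparison with a perturbation of $g$ comes from Neubauer (1989). The closest earlier argument is that of Sprung and Hohage (2019, Lemma 2.4 and the proof of Theorem 3.2), who keep the same square intact for a known linear operator. The identity itself is that of the augmented Lagrangian (Hestenes 1969). Our contribution is to carry this form of the argument over to an estimated nonlinear operator and to combine it with the second step.

There is also a difficulty with the statement of HL's theorem: the class $\mathcal H$ is empty. This establishes (1.2) exactly as printed, but says nothing about the estimator. We therefore prove the rate directly on a nonempty class. That class is defined by a source condition in place of HL's eigenvalue condition, together with the smoothness and smallness properties on which HL's proof relies.

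Section 2 defines the estimator. Section 3 states the results and compares their assumptions with HL's. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Estimator

Let $(X,W)$ take values in $[0,1]^2$. Let $f$ be the density of $(Y,X,W)$, let $f_W$ be the density of $W$, and set $F(y,x,w)=\int_{-\infty}^y f(v,x,w)\,dv$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Model (1.1) implies that

$$\mathcal Tg=qf_W,\qquad\text{where}\quad(\mathcal T\varphi)(w)=\int_0^1F[\varphi(x),x,w]\,dx. \tag{2.1}$$

For a kernel $K$ and bandwidth $h$, put $K_h(v)=h^{-1}K(v/h)$ and

$$\hat f_W(w)=\frac1n\sum_{i=1}^nK_h(w-W_i),\qquad \hat f(y,x,w)=\frac1n\sum_{i=1}^nK_h(y-Y_i)K_h(x-X_i)K_h(w-W_i).$$

Obtain $\hat F$ and $\hat{\mathcal T}$ from $\hat f$ in the way that $F$ and $\mathcal T$ are obtained from $f$. Let $R(\varphi)=\hat{\mathcal T}\varphi-q\hat f_W$ and $\mathcal G=\{\varphi:\|\varphi\|^2\le M\}$. HL's estimator is any measurable solution to

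$$\hat g=\arg\min_{\varphi\in\mathcal G}S_n(\varphi),\qquad S_n(\varphi)=\|R(\varphi)\|^2+a_n\|\varphi\|^2. \tag{2.2}$$

## 3. Theoretical Properties

### 3.1 Mean-Square Error

The derivative of $\mathcal T$ at $g$ is the operator

$$(Tu)(w)=\int_0^1f[g(x),x,w]\,u(x)\,dx.$$

It is compact when $f$ is bounded. Following HL, suppose that $T^*T$ is non-singular. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots>0$ and its orthonormal eigenfunctions by $\phi_j$. Write $g=\sum_jb_j\phi_j$.

<u>Assumption 1</u>: $\|g\|^2\le M$.

<u>Assumption 2</u>: (a) $f$ and its derivatives through order $r>0$ are continuous on $\mathbb R^3$ and bounded in absolute value by $M$. (b) The same is true of $F$.

If $r$ is not an integer, the derivatives of order $[r]$ are required to be Hölder continuous with exponent $r-[r]$ and constant $M$.

<u>Assumption 3</u>: There is a constant $L>0$ such that

$$\|\mathcal T(g+u)-\mathcal Tg-Tu\|\le (L/2)\|u\|^2\quad\text{for all }u\in L_2[0,1], \tag{3.1}$$

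and $\kappa\equiv L\left(\sum_jb_j^2/\lambda_j\right)^{1/2}<1$.

<u>Assumption 4</u>: $K$ is continuously differentiable and vanishes outside $[-1,1]$. Moreover, $\int K=1$, and $\int v^jK(v)\,dv=0$ for all integers $1\le j<r$.

Define $\delta_n=h^{2r}+(nh)^{-1}$ and

$$B(a)=\sum_{j=1}^\infty b_j^2\min\left\{\frac a{\lambda_j},\frac{a^2}{\lambda_j^2}\right\}.$$

The function $B$ measures the squared bias due to regularization.

<u>Theorem 1</u>: Under assumptions 1-4, for all $n\ge1$, $h>0$, and $0<a_n\le1$,

$$(1-\kappa)^2E\|\hat g-g\|^2\le C\left[B(a_n)+\frac{\delta_n}{a_n}+\frac1{nh^3}\right], \tag{3.2}$$

where $C$ depends only on $M$, $L$, $r$, $q$, and $K$.

### 3.2 Rate of Convergence

The next assumption collects HL's restrictions on the constants and tuning parameters.

<u>Assumption 5</u>: (a) $\alpha>1$, $\beta>1$, and $\beta-1/2\le\alpha<2\beta-1$. (b) $r\ge\max[(2\beta+\alpha-1)/2,\ (3\beta+\alpha-1/2)/(\alpha+1)]$. (c) $h=C_hn^{-1/(2r+1)}$ and $a_n=C_an^{-\alpha/(2\beta+\alpha)}$ for constants $C_h,C_a>0$.

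HL impose the eigenvalue condition

$$j^{-\alpha}\le C_0\lambda_j,\qquad|b_j|\le C_0j^{-\beta}\qquad(j\ge1). \tag{3.3}$$

We use instead the source condition

$$B(a)\le C_1a^{(2\beta-1)/\alpha}\qquad(0<a\le1). \tag{3.4}$$

Fix $M$, $L$, $r$, $C_1$, and $\bar\kappa\in(0,1)$. Let $\mathcal H^*$ be the set of distributions that satisfy (1.1), assumptions 1-3, (3.4), and $\kappa\le\bar\kappa$.

<u>Theorem 2</u>: Let assumptions 4-5 hold.

(a) $\sup_{H\in\mathcal H^*}E_H\|\hat g-g\|^2=O[n^{-(2\beta-1)/(2\beta+\alpha)}]$. In particular, (1.2) holds with $\mathcal H^*$ in place of $\mathcal H$.

(b) If $\alpha>\beta-1/2$, then (3.3) implies (3.4) with $C_1$ depending only on $C_0$, $\alpha$, and $\beta$. If $\alpha=\beta-1/2$, the same is true after the right-hand side of (3.4) is multiplied by $1+\log(1/a)$.

The class $\mathcal H^*$ is nonempty for suitable $M$ and $L$. To see this, let $p\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. Let $(X,W)$ have density $f_{XW}(x,w)\propto p(x)p(w)e^{xw}$. Let $U$ be independent of $(X,W)$ and normal with $q$-quantile zero and density $f_U$. Then $T$ has kernel $f_U(0)f_{XW}$, whatever $g$ is. It is injective, because $Tu=0$ forces every moment of $pu$ to vanish. Inequality (3.1) holds with $L=\sup|f_U'|\sup f_{XW}$. Now take $g=T^*Tv$ with $\|v\|\le\theta$. This function is smooth, so assumptions 1-2 hold for large $M$. Also, $\kappa\le L\|T\|\theta$ and $B(a)\le\theta^2a^2$. Since $(2\beta-1)/\alpha\le2$, all these distributions belong to $\mathcal H^*$ when $\theta$ is small.

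### 3.3 The Theorem as Printed

HL's class $\mathcal H$ consists of the distributions for which $g$ is identified and the following hold: assumptions 1 and 2(a), condition (3.3), inequality (3.1) at every base point, and $\sum_jb_j^2/\lambda_j<1/L$. The constants satisfy assumption 5.

Theorem 2 needs neither identification as a separate assumption nor a lower bound on the eigenvalues. In three respects it asks for more than HL print. Each is a property that HL's proof uses.

1. *Smallness.* HL's equation (6.3) is $\kappa<1$. Their proof divides by $1-\kappa$, so a uniform conclusion requires $\kappa\le\bar\kappa<1$. The printed inequality is $\kappa^2<L$, which gives this when $L<1$ but not in general.

2. *Smoothing bias.* HL take the biases of $\hat{\mathcal T}$ and $\hat f_W$ to be $O(h^r)$. Assumptions 2(b) and 4 ensure this. They follow from HL's assumptions, after enlarging $M$, if $r$ is an integer and $Y$ lies in a fixed bounded interval.

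3. *The endpoint $\alpha=\beta-1/2$.* Here HL's Lemma 6.3(a) deduces from (3.3) that $a^2\sum_jb_j^2/(\lambda_j+a)^2=O(a^2)$. If $\lambda_j=j^{-\alpha}$ and $b_j=j^{-\beta}$, however, this quantity is at least $(a^2/4)\sum_{j\le a^{-1/\alpha}}j^{-1}$. The logarithm in Theorem 2(b) therefore cannot be removed by using (3.3) alone.

None of these points affects the truth of the printed statement, for the following reason.

<u>Theorem 3</u>: Assumption 2(a) implies that $\lambda_j=O(j^{-2r})$. Hence, under assumption 5, no distribution satisfies both assumption 2(a) and (3.3). The class $\mathcal H$ is empty, and (1.2) holds exactly as printed, with the supremum of an empty set of probabilities equal to zero.

The link between smoothness and eigenvalue decay is classical (Weyl 1912). We are not aware of an earlier statement of this consequence for HL's assumptions. Theorem 3 is not used in proving Theorems 1-2, and it is the only sense in which we establish (1.2) when one of the three properties above fails.

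## 4. Conclusions

Under the smoothness, source, and smallness conditions of Section 3, HL's rate follows from an augmented Lagrangian identity and second moments of kernel estimators. It holds in mean square, uniformly over a nonempty class. HL's minimax lower bound is stated over the empty class $\mathcal H$ and needs to be reformulated. We make no claim about optimality over $\mathcal H^*$ or about the multivariate model.

## 5. Mathematical Appendix: Proofs of Theorems

### 5.1 Proof of Theorem 1

Write $a=a_n$ and $B=B(a)$. Define the non-random functions

$$\omega=\sum_j\frac{b_j}{\lambda_j}T\phi_j,\qquad\tilde u=-a\sum_{\lambda_j\ge a}\frac{b_j}{\lambda_j}\phi_j,\qquad\tilde g=g+\tilde u.$$

The functions $T\phi_j$ are orthogonal, with $\|T\phi_j\|^2=\lambda_j$. Therefore $T^*\omega=g$, $L\|\omega\|=\kappa$, and

$$\|\tilde u\|^2+a^{-1}\|T\tilde u+a\omega\|^2=B\le a\|\omega\|^2. \tag{5.1}$$

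Each Fourier coefficient of $\tilde g$ is $b_j$ times a number in $[0,1]$, so $\tilde g\in\mathcal G$. Set

$$\zeta(y,x)=\int_0^1(\hat f-f)(y,x,w)\,\omega(w)\,dw.$$

The sampling error enters through two random variables, $N\ge0$ and $V\ge0$:

$$N=\|R(\tilde g)-(\mathcal T\tilde g-\mathcal Tg)\|,\qquad V^2=\int_0^1\sup_y\zeta(y,x)^2\,dx.$$

<u>Lemma 5.1</u>: For every sample, $(1-\kappa)^2\|\hat g-g\|^2\le15B+4N^2/a+6V^2$.

<u>Proof</u>: Define the Lagrangian $\Lambda(\varphi)=\|\varphi\|^2-2\langle\omega,R(\varphi)\rangle$. Then

$$a^{-1}S_n(\varphi)+a\|\omega\|^2=\Lambda(\varphi)+a^{-1}\|R(\varphi)+a\omega\|^2.$$

Since $S_n(\hat g)\le S_n(\tilde g)$ and the last term is non-negative,

$$\Lambda(\hat g)\le\Lambda(\tilde g)+a^{-1}\|R(\tilde g)+a\omega\|^2. \tag{5.2}$$

For any $u\in L_2[0,1]$, the relation $\langle g,u\rangle=\langle\omega,Tu\rangle$ gives

$$\Lambda(g+u)-\Lambda(g)-\|u\|^2=-2\langle\omega,\mathcal T(g+u)-\mathcal Tg-Tu\rangle-2\int_0^1\!\int_{g(x)}^{g(x)+u(x)}\zeta(y,x)\,dy\,dx.$$

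By (3.1) and the Cauchy-Schwarz inequality,

$$\left|\Lambda(g+u)-\Lambda(g)-\|u\|^2\right|\le\kappa\|u\|^2+2V\|u\|. \tag{5.3}$$

By (5.1), $\|\tilde u\|^2\le B\le\|\omega\|\sqrt{aB}$. Hence, using (3.1) and (5.1) again,

$$\|R(\tilde g)+a\omega\|\le N+(L/2)\|\tilde u\|^2+\|T\tilde u+a\omega\|\le N+\tfrac32\sqrt{aB}.$$

Apply (5.3) to both sides of (5.2), and write $\hat u=\hat g-g$. This yields

$$\begin{aligned}(1-\kappa)\|\hat u\|^2-2V\|\hat u\|&\le2B+2V\sqrt B+a^{-1}\left(N+\tfrac32\sqrt{aB}\right)^2\\&\le\tfrac{15}2B+2N^2/a+V^2.\end{aligned}$$

Multiply by $2(1-\kappa)\le2$ and put $t=(1-\kappa)\|\hat u\|$. Then $2t^2-4Vt\le15B+4N^2/a+2V^2$. The inequality $4Vt\le t^2+4V^2$ completes the proof. Q.E.D.

<u>Lemma 5.2</u>: $EN^2\le C\delta_n$ and $EV^2\le C[h^{2r}+(nh^3)^{-1}]$.

<u>Proof</u>: By (2.1), $qf_W$ is an average of the functions $F[g(x),x,\cdot]$. It therefore inherits their smoothness, and $f_W\le M/q$. The means of $\hat f$, $\hat F$, and $\hat f_W$ are the convolutions of $f$, $F$, and $f_W$ with $K_h$ in each argument. By Taylor's theorem and assumption 4, all three biases are at most $Ch^r$ in absolute value, uniformly. Because $\|\omega\|\le1/L$, the biases contribute at most $Ch^{2r}$ to $EN^2$ and to $EV^2$. It remains to bound the centered terms.

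For $N$, observe that $R(\tilde g)(w)=n^{-1}\sum_ic_iK_h(w-W_i)$, where

$$c_i=\int_0^1K_h(x-X_i)\int_{-\infty}^{\tilde g(x)}K_h(y-Y_i)\,dy\,dx-q.$$

The summands are iid, and $|c_i|\le(\int|K|)^2+1$. The integrated variance is thus at most $Cn^{-1}\int K_h^2\le C/(nh)$.

For $V$, observe that $\zeta_0\equiv\zeta-E\zeta=n^{-1}\sum_i(\xi_i-E\xi_i)$, where

$$\xi_i(y,x)=K_h(y-Y_i)K_h(x-X_i)\,\omega_h(W_i),\qquad\omega_h(s)=\int_0^1K_h(w-s)\,\omega(w)\,dw.$$

Young's convolution inequality gives $E\omega_h(W)^2\le(M/q)(\int|K|)^2\|\omega\|^2\le C$. By dominated convergence, $\zeta_0$ is continuously differentiable in $y$ and tends to zero as $y\to-\infty$. Therefore,

$$\sup_y\zeta_0^2\le\int2|\zeta_0\,\partial_y\zeta_0|\,dy\le\int\left[h^{-1}\zeta_0^2+h(\partial_y\zeta_0)^2\right]dy.$$

Both $\zeta_0$ and $\partial_y\zeta_0$ are centered averages of iid terms, so

$$\begin{aligned}E\int_0^1\sup_y\zeta_0^2\,dx&\le\frac1nE\iint\left[h^{-1}\xi_1^2+h(\partial_y\xi_1)^2\right]dy\,dx\\&\le\frac{E\omega_h(W)^2}{nh^3}\int K^2\int\left[K^2+(K')^2\right]\le\frac C{nh^3}.\end{aligned}$$

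Q.E.D.

<u>Proof of Theorem 1</u>: Take expectations in Lemma 5.1, apply Lemma 5.2, and note that $h^{2r}\le\delta_n/a$. Q.E.D.

### 5.2 Proof of Theorem 2

To prove (a), rewrite assumption 5(b) as

$$\frac1{2r+1}\le\frac1{2\beta+\alpha}\qquad\text{and}\qquad\frac3{2r+1}\le\frac{\alpha+1}{2\beta+\alpha}.$$

By assumption 5(c), $\delta_n/a_n$ has order $n^{-1+1/(2r+1)+\alpha/(2\beta+\alpha)}$, and $(nh^3)^{-1}$ has order $n^{-1+3/(2r+1)}$. Both exponents are at most

$$-1+\frac{\alpha+1}{2\beta+\alpha}=-\frac{2\beta-1}{2\beta+\alpha}.$$

By (3.4), $B(a_n)$ obeys the same bound. Now apply (3.2) with $\kappa\le\bar\kappa$. Markov's inequality gives the statement in probability.

To prove (b), let $J=\lceil a^{-1/\alpha}\rceil$. By (3.3),

$$B(a)\le C_0^4a^2\sum_{j\le J}j^{2\alpha-2\beta}+C_0^3a\sum_{j>J}j^{\alpha-2\beta}.$$

The second term is $O(a^{(2\beta-1)/\alpha})$ because $\alpha<2\beta-1$. So is the first if $\alpha>\beta-1/2$. If $\alpha=\beta-1/2$, the first term is at most $C_0^4a^2(1+\log J)$. Q.E.D.

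### 5.3 Proof of Theorem 3

Let $k=\lceil r\rceil$, and divide $[0,1]$ into $m$ equal intervals. On each interval, replace the function $w\mapsto f[g(x),x,w]$ by its Taylor polynomial of degree $k-1$ at the midpoint. The resulting integral operator $T_m$ has rank at most $km$. Assumption 2(a) gives $\|T-T_m\|\le Cm^{-r}$.

The span of $\phi_1,\dots,\phi_{km+1}$ contains a unit vector $u$ with $T_mu=0$. Hence

$$\lambda_{km+1}\le\|Tu\|^2\le C^2m^{-2r}.$$

Since the eigenvalues are non-increasing, $\lambda_j=O(j^{-2r})$. Condition (3.3) would then force $2r\le\alpha$, whereas assumption 5 gives $2r\ge2\beta+\alpha-1>\alpha$. Q.E.D.
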